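\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Competitive Search on a Star with a Faulty Satnav: A Short Proof that the Symmetric Equilibrium is Unique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From the center of a star with $k+1$ rays, $n\geq2$ Searchers race to a treasure at one of the leaves. They share a fixed pointer which is correct with probability $p$, $0<p<1$, and each chooses a constant probability of trusting it. Alpern and Broom (2026) found that this game has a unique symmetric equilibrium, which solves an explicit equation and increases with $p$. We give a short proof that uses no derivatives and no binomial sums. The gain from any deviation factors as the change in trust times a function that decreases in both the deviator's trust and the rivals' trust. Existence, uniqueness and global optimality all follow from this one identity. For an informative pointer, $p>1/(k+1)$, we also show that the equilibrium trust is strictly decreasing in $n$ from $n=2$ onwards, which had been proved only for $n$ above a threshold.
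\end{abstract}

\section{Introduction}

In the search game of Alpern and Broom (2026), $n\geq2$ Searchers stand at the center of a star with $k+1$ rays. One leaf $H$ holds a treasure, to be shared by those who get there first. A satnav points to one of the rays, and is right with probability $p$, its \textit{reliability}. A Searcher's strategy is his \textit{trust}, the probability of taking the indicated ray whenever he is at the center. The main theorem of that paper identifies the symmetric equilibrium trust $\bar q$ as the solution of an equation $E_{n,k,p}(q)=0$, and states that it is unique and increasing in $p$.

The original proof evaluates a binomial sum to find the payoff, differentiates the payoff, and simplifies the first order condition to $E_{n,k,p}(q)=0$. It then studies how the solution depends on $p$. Two further checks are needed and are not written out there: that the stationary point is a global best reply, and that the trusts $0$ and $1$ are not equilibria.

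Our proof replaces the calculation and both checks by one identity. Let $R(r,q)$ be the payoff for trust $r$ when all rivals use trust $q$. Breaking ties by a random queue gives, in a few lines,
\[
nR(r,q)-1=(r-q)\,\Delta(r,q),
\]
where $\Delta$ is visibly decreasing in each variable. So if $\Delta(\bar q,\bar q)=0$, then
\[
R(r,\bar q)<\frac1n<R(\bar q,r)\qquad\text{for every }r\neq\bar q.
\]
The left inequality says that $\bar q$ is an equilibrium. The right one says that nothing else is, because a switch to $\bar q$ is profitable against every other common trust.

The whole proof is in Sections 3.1 and 3.2. The later subsections treat the dependence of $\bar q$ on $n$ and $k$. In particular, for $p>1/(k+1)$ we show that every additional Searcher lowers the equilibrium trust.

\section{Literature Review}

We describe first the work on this game and its relatives, with the sources of the ideas we use, and then the work on its limit for large $n$.

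\subsection{Literature on the Search Game}

Games in which Searchers race each other go back to Nakai (1986). The faulty satnav is due to Alpern (2023), who solved the case $n=2$, $k=1$ as a zero-sum game. The model below, the functions $E$ and $F$, and the equilibrium theorem are due to Alpern and Broom (2026), whose proof is the only earlier one we know for general $n$ and $k$. They show that $F$ is increasing by writing it in terms of geometric sums. We use the same observation, but apply it to the payoff itself, for unequal trusts. This is what makes the first order condition unnecessary.

If each Searcher has just one move, the unique symmetric equilibrium is an ideal free distribution; see Collet and Korman (2018) and Nakajima (2026). In that game the payoff is linear in a Searcher's own probabilities. Here it is not, since the moves are repeated under the same pointer.

Our tools are standard. Replacing an equal split by a random order of priority is familiar from the Shapley value (Shapley, 1953). Writing a gain as a one-round advantage times an expected number of rounds is usual for Markov decision processes (see Kakade and Langford, 2002). For $n=2$ our pair of inequalities describes a saddle point, and in general the right inequality is a global form of the neighborhood invader property of Apaloo (1997). No result from any of these papers is assumed.

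\subsection{Literature on Probability Matching}

Following a signal as often as it is correct is called \textit{probability matching}. For $p>1/(k+1)$, Alpern and Broom (2026) show that $\bar q>p$, that $\bar q\to p$ as $n\to\infty$, and that $\bar q$ increases with $k$. They prove that $\bar q$ decreases in $n$ beyond a threshold depending on $p$ and $k$. Their abstract omits the threshold, while their text allows that the decrease may fail for small $n$. Theorem 3 shows that it never fails. Theorem 2 gives convergence at rate $O(1/n)$, the rate obtained by Frongillo et al (2026) for a class of one-move games.

\section{Competitive Search}

Throughout, $n\geq2$, $k\geq1$ and $0<p<1$. (A lone Searcher wins with any trust strictly between $0$ and $1$, so $n=1$ must be excluded.) For $t\in[0,1]$ write
\[
t^{\ast}=\frac{1-t}{k}.
\]
The pointer is drawn once. It shows the ray to $H$ with probability $p$ and each other ray with probability $p^{\ast}$. Play then proceeds in rounds. In each round a Searcher with trust $q\in[0,1]$ takes the indicated ray with probability $q$ and each other ray with probability $q^{\ast}$, independently of all other choices. If some Searchers reach $H$, they share a unit treasure equally and the game ends. Otherwise all return to the center. If the game never ends, all receive $0$.

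\medskip
\noindent\textbf{Definition}: Let $R(r,q)$ be the expected payoff of a focal Searcher with trust $r$ whose $n-1$ rivals have trust $q$. We call $q$ a \textit{symmetric equilibrium} if $R(r,q)\leq R(q,q)$ for all $r\in[0,1]$.
\medskip

By symmetry, $R(q,q)\leq1/n$ for every $q\in[0,1]$.

\subsection{The Gain from a Deviation Factors}

For $s,a\in[0,1]$, not both zero, put
\begin{equation}\label{G}
G(s,a)=\frac{1+(1-a)+\cdots+(1-a)^{n-2}}{1-(1-s)(1-a)^{n-1}},
\end{equation}
and define
\[
\Delta(r,q)=p\,G(r,q)-p^{\ast}G(r^{\ast},q^{\ast}).
\]

\begin{proposition}
If $r,q\in[0,1]$ and at least one of them lies in $(0,1)$, then
\begin{equation}\label{gain}
nR(r,q)-1=(r-q)\,\Delta(r,q).
\end{equation}
When either variable is fixed in $(0,1)$, $\Delta$ is strictly decreasing on $[0,1]$ in the other.
\end{proposition}

\begin{proof}
Condition on the pointer. In each round the focal Searcher then finds $H$ with some probability $s$, and each rival with some probability $a$, where $s$ and $a$ are not both zero. Write $x=1-a$ and $S=1+x+\cdots+x^{n-2}$.

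Expected shares are unchanged if in each round we put the Searchers in a uniformly random queue and give everything to the first finder in the queue. The focal Searcher is equally likely to have $0,1,\ldots,n-1$ rivals ahead of him, so he wins in a given round with probability $s(S+x^{n-1})/n$. The round ends the game with probability
\[
1-(1-s)x^{n-1}=aS+sx^{n-1}>0.
\]
Since the rounds are independent and identical, his expected share $u$ is the ratio of these two probabilities. Hence
\[
nu-1=\frac{sS+sx^{n-1}}{aS+sx^{n-1}}-1=(s-a)\,G(s,a).
\]
Now $(s,a)=(r,q)$ with probability $p$, and $(s,a)=(r^{\ast},q^{\ast})$ with probability $1-p$. As $r^{\ast}-q^{\ast}=-(r-q)/k$, averaging gives (\ref{gain}).

If one variable of $G$ is fixed in $(0,1)$ and the other is raised, the positive numerator of (\ref{G}) does not rise and the denominator rises strictly. So $G$ falls strictly. The map $t\mapsto t^{\ast}$ is strictly decreasing and sends $(0,1)$ into $(0,1)$, so $\Delta$ also falls strictly.
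\end{proof}

\subsection{There is Exactly One Symmetric Equilibrium}

To state the theorem, let
\begin{align*}
A(q)&=q\left(1-(1-q)^{n}\right)\left(1-(1-q^{\ast})^{n-1}\right),\\
B(q)&=q^{\ast}\left(1-(1-q^{\ast})^{n}\right)\left(1-(1-q)^{n-1}\right).
\end{align*}
The functions in equations (4) and (5) of Alpern and Broom (2026) are
\[
E_{n,k,p}(q)=pB(q)-p^{\ast}A(q),\qquad F_{n,k}(q)=\frac{A(q)}{A(q)+kB(q)}.
\]
For example, when $n=2$, $k=1$ and $p=2/3$, the equation $E_{n,k,p}(q)=0$ reduces on $(0,1)$ to $2(1-q^{2})=q(2-q)$, with solution $\sqrt3-1\approx0.73$.

Note that $E_{n,k,p}$ always vanishes at $0$ and $1$. These points are not equilibria, so the equilibrium equation has to be read on $(0,1)$. With this understanding, the following contains Theorem 1 of Alpern and Broom (2026), where $p>1/(k+1)$ is assumed.

\begin{theorem}
Let $n\geq2$, $k\geq1$ and $0<p<1$. A trust $q\in[0,1]$ is a symmetric equilibrium if and only if $0<q<1$ and $E_{n,k,p}(q)=0$. On $(0,1)$ this equation is equivalent to $p=F_{n,k}(q)$, and $F_{n,k}$ is a continuous, strictly increasing bijection of $(0,1)$ onto itself which fixes $1/(k+1)$. Thus there is a unique symmetric equilibrium $\bar q=F_{n,k}^{-1}(p)$, and it is strictly increasing in $p$. Moreover,
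\begin{equation}\label{saddle}
R(r,\bar q)<\frac1n<R(\bar q,r)\qquad\text{for all }r\in[0,1],\ r\neq\bar q.
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{G}), the function $g(a)=G(a,a)$ is continuous and strictly decreasing on $(0,1]$, with $g(1)=1$ and $g(a)\to\infty$ as $a\to0$. Summing its numerator gives
\[
g(a)=\frac{1-(1-a)^{n-1}}{a\left(1-(1-a)^{n}\right)},\qquad\text{so}\qquad\frac{B(q)}{A(q)}=\frac{g(q)}{g(q^{\ast})}\quad(0<q<1).
\]
Hence on $(0,1)$ the three equations $E_{n,k,p}(q)=0$, $p=F_{n,k}(q)$ and $\Delta(q,q)=0$ all say that $g(q)/g(q^{\ast})=p^{\ast}/p$. As $q$ runs from $0$ to $1$, the ratio $g(q)/g(q^{\ast})$ falls continuously and strictly from $\infty$ to $0$. It equals $1$ at $q=q^{\ast}=1/(k+1)$. This proves the claims about $F_{n,k}=1/(1+kB/A)$, and shows that the three equations have exactly one solution $\bar q$ in $(0,1)$.

Let $r\neq\bar q$. Since $\Delta(\bar q,\bar q)=0$, Proposition 1 shows that $\Delta(r,\bar q)$ and $\Delta(\bar q,r)$ both have the sign of $\bar q-r$. Substituting in (\ref{gain}) gives (\ref{saddle}). As $R(\bar q,\bar q)=1/n$ by (\ref{gain}), the left inequality makes $\bar q$ an equilibrium. As $R(r,r)\leq1/n$, the right inequality shows that $r$ is not one.
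\end{proof}

\subsection{Equilibrium Trust Lies Just Above Reliability}

The remaining results are not needed for Theorem 1. They come from writing $p=F_{n,k}(q)$ in terms of odds, as Alpern and Broom do in proving their Theorem 4. For $0<a<1$ and $x=1-a$, let
\begin{equation}\label{psi}
\psi_n(a)=a\,g(a)=\frac{1-x^{n-1}}{1-x^{n}}=1-\frac{1}{1+x^{-1}+\cdots+x^{-(n-1)}}.
\end{equation}
The last form shows that $\psi_n$ is strictly increasing in $a$ and that $1-1/n<\psi_n<1$. Since $kq^{\ast}=1-q$, we have
\begin{equation}\label{odds}
\frac{F_{n,k}(q)}{1-F_{n,k}(q)}=\frac{g(q^{\ast})}{k\,g(q)}=\frac{q}{1-q}\cdot\frac{\psi_n(q^{\ast})}{\psi_n(q)}.
\end{equation}
Also, if $p>1/(k+1)$ then $\bar q>1/(k+1)$ by Theorem 1, so that $\bar q^{\ast}<\bar q$.

The lower bound and the limit in the next theorem are due to Alpern and Broom. The upper bound supplies a rate that does not depend on $k$.

\begin{theorem}
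If $n\geq2$ and $1/(k+1)<p<1$, then
\[
p<\bar q<p+\frac{p(1-p)}{n-1+p}.
\]
In particular $\bar q\to p$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Since $\bar q^{\ast}<\bar q$, we have $1-1/n<\psi_n(\bar q^{\ast})/\psi_n(\bar q)<1$. So (\ref{odds}) gives
\[
\frac{p}{1-p}<\frac{\bar q}{1-\bar q}<\frac{n}{n-1}\cdot\frac{p}{1-p}.
\]
This is $p<\bar q<np/(n-1+p)$, which is the assertion.
\end{proof}

\subsection{Equilibrium Trust Falls with Every Additional Searcher}

Write $\bar q_n$ for the equilibrium with $n$ Searchers, keeping $k$ and $p$ fixed.

\begin{theorem}
If $1/(k+1)<p<1$, then $\bar q_{n+1}<\bar q_n$ for every $n\geq2$.
\end{theorem}

\begin{proof}
With $x=1-a$, the identity
\[
(1-x^{n-1})(1-x^{n+1})=(1-x^{n})^{2}-x^{n-1}(1-x)^{2}
\]
and (\ref{psi}) give
\[
\frac{\psi_n(a)}{\psi_{n+1}(a)}=1-\frac{1}{C(x)^{2}},\qquad\text{where }C(x)=\sum_{j=0}^{n-1}x^{\,j-(n-1)/2}.
\]
Apart from a constant term when $n$ is odd, $C$ is a nonempty sum of pairs $x^{m}+x^{-m}$ with $m>0$. Each pair is strictly decreasing for $0<x<1$. Hence $\psi_n/\psi_{n+1}$ is strictly increasing in $a$. At $q=\bar q_n$ we have $q^{\ast}<q$, and therefore
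\[
\frac{\psi_n(q^{\ast})}{\psi_n(q)}<\frac{\psi_{n+1}(q^{\ast})}{\psi_{n+1}(q)}.
\]
By (\ref{odds}), $p=F_{n,k}(\bar q_n)<F_{n+1,k}(\bar q_n)$. Since $F_{n+1,k}$ is increasing and takes the value $p$ at $\bar q_{n+1}$, it follows that $\bar q_{n+1}<\bar q_n$.
\end{proof}

\subsection{Equilibrium Trust Rises with Every Additional Ray}

Theorem 4 of Alpern and Broom can also be read off from (\ref{odds}).

\begin{theorem}
For fixed $n\geq2$ and $0<p<1$, the equilibrium trust is strictly increasing in $k$.
\end{theorem}

\begin{proof}
Fix $q\in(0,1)$. Raising $k$ lowers $q^{\ast}$, and with it $\psi_n(q^{\ast})$, while the other factors on the right of (\ref{odds}) are unchanged. Thus $F_{n,k+1}<F_{n,k}$ on $(0,1)$. Both functions are increasing bijections, so $F_{n,k+1}^{-1}(p)>F_{n,k}^{-1}(p)$.
\end{proof}

\section{Conclusions}

The equilibrium theorem for competitive search on a star rests on the factorization (\ref{gain}). The decrease of $\Delta$ in the deviator's trust makes $\bar q$ the only best reply to itself. Its decrease in the rivals' trust makes $\bar q$ a profitable deviation from every other common trust. For an informative pointer, $\bar q$ then falls steadily to the probability matching value $p$ as Searchers are added.

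The argument uses the fact that, given the pointer, all rounds are alike. It does not cover trusts that vary with time, or networks with several branch nodes, both of which Alpern and Broom propose for future work. Nor does it address asymmetric equilibria.

\end{document}
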